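# DO ALMOST COMMUTING DENOISERS SHARE A FRAME?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Jacobians of a Gaussian Bayes denoiser commute exactly when the data have independent components in some orthonormal frame. In practice commutators are only small, and only on average. We show that this is enough. If the mean squared commutator at one noise level is $\epsilon$ per coordinate, then a single frame diagonalizes the Jacobians up to mean squared error $C\sqrt\epsilon\,\log^6(eLK/\epsilon)$ per coordinate. Here $L$ is the Lipschitz constant of the denoiser, $K$ is the Poincaré constant of the noisy law, and the dimension does not appear. The same frame has small total correlation, and therefore small integrated coordinatewise regret over all higher noise levels. With no assumption on the data, the diagonalization bound holds with a polylogarithmic loss in the dimension. The exponent $1/2$ is optimal, a logarithmic loss is unavoidable for general data, and no such statement holds for the clean law. The results follow from a nearly sharp joint diagonalization theorem for almost commuting matrices that is uniform in both their size and their number.

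## 1 INTRODUCTION

A representation shared across noise levels is useful only if one can tell that it exists. Consider the channel $Y_t=X+tG$, with $G\sim\mathcal N(0,I_n)$ and $\mathbb E|X|^2<\infty$. Its Bayes denoiser is $f_t^\star(y)=\mathbb E[X\mid Y_t=y]$. Anonymous (2027) prove that if the matrices $Df_t^\star(y)$ commute for all pairs of inputs at one noise level, then $X$ has independent coordinates in an orthonormal frame, and that frame serves every noise level. Their experiments measure average commutators, for which they have no guarantee, and they leave stability after optimizing over frames open. We ask: *do Jacobians that nearly commute on average have a nearly common eigenbasis?*

For a random real symmetric $n\times n$ matrix $J$, an independent copy $J'$, and $V\in O(n)$, put

$$\operatorname{com}(J)=\frac1n\,\mathbb E\|JJ'-J'J\|^2,\qquad \operatorname{off}_V(J)=\frac1n\,\mathbb E\|\operatorname{offdiag}(V^\top JV)\|^2,$$

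and $\operatorname{off}(J)=\min_V\operatorname{off}_V(J)$. Throughout, $\|\cdot\|$ is the Frobenius norm and $C,c$ are positive absolute constants. The first quantity can be sampled with Jacobian–vector products. The second is a nonconvex minimum over all frames.

The difficulty is the dimension. The Jacobians may span a space of dimension of order $n^2$, whereas the classical theorems on almost commuting matrices deteriorate rapidly with the number of matrices. There is also a real obstruction. Two random single-qubit Pauli matrices commute with probability tending to one as the number of qubits grows, yet no basis comes close to diagonalizing them. We show that such obstructions require some linear statistic of $J$ to have very large variance. For Bayes denoisers, two standard regularity assumptions exclude this.

**Contributions.**

1. **Joint diagonalization.** We bound $\operatorname{off}(J)$ by $\sqrt{\operatorname{com}(J)}$ up to logarithms, for any number of matrices. Under a variance bound, the logarithms do not involve the dimension.
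2. **A stable one-noise certificate.** For regular laws, a statistic that can be estimated from a dimension-free number of Jacobian–vector products bounds the total correlation and the cost of sharing one frame across all higher noise levels.
3. **Limits.** The exponent is optimal and logarithmic losses are necessary. Independence of the clean law cannot be certified, even after optimizing over frames.

## 2 RELATED WORK

**Hessian criteria and ICA.** Lin (1997) and Theis (2004) characterize factorization through diagonal log-Hessians, and Anonymous (2027) give the version for Bayes denoisers. These criteria are exact. The quantity $\operatorname{off}_V$ is the standard objective of joint diagonalization (Cardoso & Souloumiac, 1996). He & Kressner (2024) give an algorithm for it whose guarantee assumes a nearby commuting family and loses polynomial factors in the size and number of the matrices. Our theorem establishes that the nearby family exists.

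**Almost commuting matrices.** Building on Glebsky (2010), Filonov & Kachkovskiy (2010) show that $m$ Hermitian contractions with commutators at most $\delta$ lie within $5\delta^{1/4^{m-1}}$ of commuting ones, in normalized Frobenius norm and for small $\delta$. Bansil & Kachkovskiy (2026) study the best exponent in this problem. Hastings (2009) treats the operator norm and soft joint measurements. We know of no earlier bound that is uniform in $m$ and subpolynomial in $n$.

**Sources of the techniques.** Selecting almost invariant projections of minimal rank and then orthogonalizing them is the strategy of the expander decompositions of Kun (2016) and Alekseev, Liu & Thom (2026). We claim no novelty for the orthogonalization in Lemma D.1. Those decompositions assume a spectral gap, which is unavailable here; Appendix C replaces it. Our variance parameter is that of Bandeira, Boedihardjo & van Handel (2023). We also use the Weyl calculus (Anderson, 1969), the exchange of entropy for variance under Gaussian observations (Eldan, 2020), the reduction criterion (Horodecki & Horodecki, 1999), and spectral slicing (Connes, 1976). Our rounding step is the sequential sampler for determinantal processes (Hough et al., 2006).

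## 3 APPROXIMATE COMMUTATION YIELDS A COMMON FRAME

We first state the result for general random matrices. It applies equally to symmetrized Jacobians of trained networks.

**Theorem 3.1 (Joint diagonalization).** *Let $J$ be a random symmetric $n\times n$ matrix with $\mathbb EJ^2\preceq I$ and $\operatorname{com}(J)\le\epsilon$, where $0<\epsilon\le1$.*

*(i) Always, $\operatorname{off}(J)\le C\sqrt{\epsilon\log 2n}\,\log(e/\epsilon)$.*

*(ii) If $v\ge1$ and $\operatorname{Var}\operatorname{tr}(BJ)\le v^2\|B\|^2$ for every symmetric $B$, then*
$$\operatorname{off}(J)\le C\sqrt\epsilon\,\log^6(ev/\epsilon).$$

In the other direction, $\operatorname{com}(J)\le16\operatorname{off}(J)$. To see this, split $J=\Lambda+O$ into diagonal and off-diagonal parts and use $[J,J']=[O,J']+[\Lambda,O']$.

The proof works with decompositions of the identity into positive matrices that nearly commute with $J$. A weak Gaussian measurement splits such pieces into pieces of much smaller rank, at a small cost in invariance. Going from rank $n$ to rank one in this way gives (i). For (ii), the cost must not accumulate. We restore invariance by the heat flow generated by $J$. The central estimate, Lemma C.1, shows that this flow increases effective rank by a factor that does not depend on $n$. Splitting gains more than this factor, so the two operations together make progress at every rank. The proof is in Appendices A–D.

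**Application to Bayes denoisers.** Write $J_t=Df_t^\star(Y_t)$. For $L,K\ge1$, call the level $t$ *$(L,K)$-regular* if

$$Df_t^\star(y)\preceq LI\quad\forall y,\qquad \operatorname{Var}\phi(Y_t)\le Kt^2\,\mathbb E|\nabla\phi(Y_t)|^2\quad\text{for all smooth }\phi .$$

Neither condition refers to a frame or requires log-concavity.

**Theorem 3.2 (Stable commutation certificate).** *Suppose $\operatorname{com}(J_t)\le\epsilon$, where $0<\epsilon\le1$.*

*(i) For every data law, $\operatorname{off}(J_t)\le C\sqrt{\epsilon\log2n}\,\log(en/\epsilon)$. If $Df_t^\star\preceq LI$ with $L\ge 1$, the last factor can be replaced by $\log(eL/\epsilon)$.*

*(ii) If $t$ is $(L,K)$-regular, then $\operatorname{off}(J_t)\le C\sqrt\epsilon\,\log^6(eLK/\epsilon)$.*

Part (i) also holds when $t$ is random. Small cross-input, cross-noise commutators therefore give one frame for a whole noise schedule, whatever the data law. See Appendix E.1.

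## 4 ONE NOISE LEVEL CERTIFIES CROSS-NOISE SHARING

Let $\mathrm{TC}_V(t)$ be the KL divergence from the law of $V^\top Y_t$ to the product of its marginals. Let $\mathcal R_V(t)$ be the excess squared error of the best coordinatewise denoiser in the frame $V$. Theorem 4.1 of Anonymous (2027) states that

$$\mathrm{TC}_V(t)-\mathrm{TC}_V(T)=\int_t^T\frac{\mathcal R_V(s)}{s^3}\,ds,\qquad 0<t<T. \tag{1}$$

**Theorem 4.1 (From commutators to regret).** *If $t$ is $(L,K)$-regular and $\operatorname{com}(J_t)\le\epsilon\le1$, there is $V\in O(n)$ with*

$$\frac1n\int_t^\infty\frac{\mathcal R_V(s)}{s^3}\,ds\le\frac{\mathrm{TC}_V(t)}n\le C\sqrt K\,\epsilon^{1/(20LK)}.$$

*If moreover $Df_t^\star\preceq(1-1/K)I$, the right side can be replaced by $CK^2\sqrt\epsilon\,\log^6(eK/\epsilon)$.*

The left side dominates, per coordinate, both the factorization cost and the tying cost of Anonymous (2027) on every noise window above $t$. The proof, in Appendix E.2, runs Langevin dynamics in the frame from Theorem 3.2. Each coordinate responds mainly to its own Brownian motion, and the Poincaré inequality makes it forget the starting point.

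**Cost of the certificate.** For a uniform unit vector $u$, we have $\operatorname{com}(J_t)=\mathbb E|[J_t,J_t']u|^2$. One sample takes four Jacobian–vector products and lies in $[0,4L^4]$. By Hoeffding's inequality, $O(L^8\gamma^{-2})$ products estimate it to accuracy $\gamma$ with probability $0.99$, in any dimension. The frame need not be computed.

## 5 WHAT COMMUTATORS CANNOT CERTIFY

**Proposition 5.1 (Sharpness).**

*(a) There are planar laws with $L,K\le C$ at $t=1$ for which $\operatorname{com}(J_1)$ is positive and arbitrarily small, and $\operatorname{off}(J_1)\ge c\sqrt{\operatorname{com}(J_1)}$.*

*(b) For infinitely many $n$ there is a law with $Df_1^\star\preceq2I$, $\operatorname{com}(J_1)\le C/\log n$ and $\operatorname{off}(J_1)\ge c$.*

*(c) In Theorem 3.1(ii) with $v=1$, one can have $\operatorname{off}(J)\ge c\sqrt{\epsilon\log(1/\epsilon)}$ for arbitrarily small $\epsilon$.*

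Thus the exponent $1/2$ and the factor $\sqrt{\log n}$ cannot be lowered, and the Poincaré assumption cannot be dropped from Theorem 3.2(ii).

Theorem 4.1 concerns the noisy law, and it must. Fix $0<a<1$ and let $X_m$ have density $\varphi(x_1)\varphi(x_2)(1+a\sin mx_1\sin mx_2)$, with $\varphi$ the standard Gaussian density. Proposition 4.2 of Anonymous (2027) shows that $Df_t^\star\to(1+t^2)^{-1}I$ uniformly as $m\to\infty$, while dependence persists in the displayed coordinates. It persists in every frame.

**Proposition 5.2 (No certificate for the clean law).** *At each fixed $t>0$, these laws are $(L,K)$-regular with constants independent of $m$, and $\operatorname{com}(J_t)\to0$. Nevertheless, $\liminf_m\inf_{V\in O(2)}\mathrm{TC}(V^\top X_m)>0$.*

Both propositions are proved in Appendix F.

## 6 DISCUSSION AND CONCLUSION

The frame-optimized stability question has a negative answer for the clean law and a positive one at the observed noise level and above. For diagonalization, the rate is determined up to logarithms. We have not optimized the sixth power in Theorem 3.1, and we do not know whether the exponent in Theorem 4.1 must depend on $LK$. All errors are averaged over coordinates. The proof establishes existence of the frame, and we make no claim about computing it efficiently.

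## A ENERGY, SPREAD, AND ROUNDING

We write $\lesssim$ for inequality up to an absolute constant. The classical functional inequalities used below (Gaussian Poincaré, log-Sobolev and transport, Brascamp–Lieb, Holley–Stroock) are in Bakry et al. (2014).

### A.1 Setting

Expand $J=A_0+\sum_{k=1}^m\xi_kA_k$ with $\xi_k$ centered and orthonormal in $L^2$. The hypotheses of Theorem 3.1 become

$$\sum_{k\ge0}A_k^2\preceq I,\qquad\sum_{k,l\ge0}\|[A_k,A_l]\|^2\le\epsilon n,\qquad\Big\|\sum_{k\ge1}c_kA_k\Big\|\le v|c|\quad\forall c\in\mathbb R^m. \tag{S}$$

Also $n\operatorname{off}_V(J)=\sum_{k\ge0}\|\operatorname{offdiag}(V^\top A_kV)\|^2$. Appendices A–D concern any symmetric family satisfying (S). Lemmas A.1 and B.1 do not use its last condition. Set

$$\Sigma=\sum_{k\ge1}A_k^2,\quad D=\sum_{k,l}[A_k,A_l]^\top[A_k,A_l],\quad\delta=\sqrt\epsilon,\quad\ell=\log\frac{ev}\epsilon,\quad\kappa=\Big(\frac{\delta}{v^2\ell}\Big)^2 .$$

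Then $\operatorname{tr}D\le\epsilon n$ and $\log(1/\kappa)\le6\ell$.

The *energy* of a square matrix is $\mathcal E(X)=\sum_{k\ge0}\|[A_k,X]\|^2$. For $f\succeq0$, let $\mathcal I(f)=\mathcal E(\sqrt f)$, and define the *spread*

$$\operatorname{sp}(f)=\min\Big\{\sum_j\sum_{k\ge0}|(A_k-x_{jk})\phi_j|^2:\ \sum_j\phi_j\phi_j^\top=f,\ x_{jk}\in\mathbb R\Big\}.$$

By Carathéodory's theorem, the minimum is attained and is unchanged if integrals replace sums. Spread is subadditive, and $\operatorname{sp}(f)\le\operatorname{tr}f$. A prime, as in $\mathcal E'$ or $\operatorname{sp}'$, means that $k=0$ is omitted.

If $X$ is symmetric with eigenvalues $x_a$, then $\mathcal E(X)=\sum_{a,b}\omega_{ab}(x_a-x_b)^2$, where $\omega_{ab}=\sum_k(A_k)_{ab}^2$ in an eigenbasis of $X$. We use five elementary facts.

**(F1)** If $(\chi_j)_j:\mathbb R\to\ell^2$ is $\lambda$-Lipschitz, then $\sum_j\mathcal E(\chi_j(X))\le\lambda^2\mathcal E(X)$ for symmetric $X$.

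**(F2)** Both $\mathcal I(XX^\top)$ and $\mathcal I(X^\top X)$ are at most $2\mathcal E(X)$, and $\mathcal E(\sqrt\Sigma)\le2\epsilon n$. Indeed, $\||X|-|Y|\|\le\sqrt2\|X-Y\|$ for all complex matrices (Araki & Yamagami, 1981). Take $Y=e^{isA_k}Xe^{-isA_k}$ and let $s\to0$. For $\Sigma$, conjugate each block of the column $(A_l)_{l\ge1}$.

**(F3)** The *slices* $P_\theta=\mathbf 1[f>\theta]$ of $f\succeq0$ satisfy
$$\int_0^\infty P_\theta\,d\theta=f,\qquad\int_0^\infty\mathcal E'(P_\theta)\,d\theta\le2\sqrt{\operatorname{tr}(\Sigma f)\,\mathcal I(f)}.$$
The second integral equals $\sum\omega'_{ab}|\sqrt{f_a}-\sqrt{f_b}|(\sqrt{f_a}+\sqrt{f_b})$, and Cauchy–Schwarz applies.

**(F4)** If $\sum_aC_a^\top C_a\preceq I$, $\sum_iX_iX_i^\top\preceq I$ and $0\preceq f\preceq I$, the Leibniz rule gives
$$\sum_{a,i}\mathcal E(C_aX_i)\le2\sum_i\mathcal E(X_i)+2\sum_a\mathcal E(C_a),\qquad\operatorname{sp}\Big(\sum_aC_afC_a^\top\Big)\le2\operatorname{sp}(f)+2\sum_a\mathcal E(C_a).$$

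**(F5)** $\operatorname{sp}(f)\le\operatorname{tr}(\Sigma f)+\mathcal I(f)$. Take $\phi_j=\sqrt f\,u_j$ for an eigenbasis $(u_j)$ of $A_0$, with $x_{j0}$ its eigenvalues and $x_{jk}=0$ for $k\ge1$.

**A dyadic partition.** Let $\sigma_j=2^j\sqrt\delta$. Choose functions on $[0,\infty)$ whose squares sum to one, the zeroth supported in $[0,\sigma_0]$ and the $j$th in $[\sigma_j/4,\sigma_j]$, that are jointly $C/\sigma_0$-Lipschitz. Let $\chi_j$ be their values at $\sqrt\Sigma$. Only $O(\ell)$ are nonzero, and (F1)–(F2) give

$$\sum_j\chi_j^2=I,\qquad\sum_j\mathcal E(\chi_j)\lesssim\delta n. \tag{2}$$

### A.2 Rounding to an orthonormal frame

**Lemma A.1.** *For $0<\eta\le1$, we have $n\operatorname{off}(J)\le2\operatorname{sp}(I)\log(e/\eta)+\eta n$.*

*Proof.* Consider a family in dimension $d$, with an optimal decomposition $I=\sum\phi_j\phi_j^\top$ of spread $W$. The residuals $r_{jk}=(A_k-x_{jk})\phi_j$ are orthogonal to $\phi_j$. Choose $i$ with probability $|\phi_i|^2/d$, and put $u=\phi_i/|\phi_i|$, $\Pi=I-uu^\top$ and $e_k=\Pi A_ku=r_{ik}/|\phi_i|$. With $N_k=\sum_jr_{jk}\phi_j^\top$,

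$$\mathbb E\,uu^\top=I/d,\qquad\mathbb E\sum_k|e_k|^2=W/d,\qquad\mathbb E\,e_ku^\top=N_k/d .$$

The vectors $\Pi\phi_j$ decompose the identity of $u^\perp$. Their residuals for the family $\Pi A_k\Pi$ are $\Pi r_{jk}-\langle u,\phi_j\rangle e_k$. The expected sum of their squares is

$$W(1-1/d)+W/d-\frac2d\sum_k\|N_k\|^2\le W.$$

Iterate on $u^\perp$, from $d=n$ until the dimension is $\lfloor\eta n\rfloor$, and complete the basis arbitrarily. The step in dimension $d$ contributes at most $2\operatorname{sp}(I)/d$ to the expected off-diagonal mass. The last block contributes at most $\eta n$. Summing over $d>\eta n$ proves the claim. □

## B A GAUSSIAN MEASUREMENT

### B.1 The kernel

Fix $b>0$. For $\xi\in\mathbb R^{m+1}$, let $A(\xi)=\sum\xi_kA_k$ and $U(\xi)=e^{-ibA(\xi)}$. Let $\psi$ be the square root of the standard Gaussian density, and define

$$M(y)=(2\pi)^{-(m+1)/2}\int e^{iy\cdot\xi}\,\psi(\xi)U(\xi)\,d\xi .$$

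This is a real symmetric, analytic Schwartz function. Since $U$ is unitary and $\|[A_k,U]\|\le b\|[A_k,A(\xi)]\|$, Plancherel's theorem gives

$$\int M^2=I,\quad\int M\,\partial_kM=0,\quad\int\partial_kM\,\partial_lM=\mathbf 1_{k=l}I,\quad\int\mathcal E(M)\le b^2\epsilon n. \tag{3}$$

The Fourier transform of $y_kM+\frac12\partial_kM$ is $\psi$ times

$$i\partial_kU=bU\int_0^1e^{isbA(\xi)}A_ke^{-isbA(\xi)}\,ds .$$

This differs from $bUA_k$ by at most $b^2\|[A(\xi),A_k]\|$ in norm, and $\sum_k\xi_k(i\partial_kU-bUA_k)=0$. Hence there are real matrices $E_k(y)$ with

$$y_kM+\tfrac12\partial_kM=bMA_k+E_k=bA_kM+E_k^\top,\qquad\sum_k\partial_kE_k=0,\qquad\sum_k\int\|E_k\|^2\le b^4\epsilon n. \tag{4}$$

The same formula and $\sum A_k^2\preceq I$ give, for every $X$,

$$\sum_k\int\|(y_kM+\tfrac12\partial_kM)X\|^2\le b^2\|X\|^2. \tag{5}$$

For a nonzero $f\succeq0$ with support projection $p$, we use the notation

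$$X=\sqrt f,\qquad Z(y)=M(y)X,\qquad\rho=\|Z\|^2/\operatorname{tr}f,\qquad\hat A_k=pA_kp\ \text{ on }\operatorname{range}(p).$$

Then $\rho$ is a probability density, $f=\int Z^\top Z$, and $A_kZ-Z\hat A_k=[A_k,Z]p$. If $\sum f_i\preceq I$, then (F4) gives

$$\sum_i\int\mathcal E(Z_i)\le2\sum_i\mathcal I(f_i)+2b^2\epsilon n. \tag{6}$$

We also need a consequence of Lieb's concavity theorem (Tropp, 2012). For symmetric $r\times r$ matrices $B_k$ and independent standard Gaussians $g_k$,

$$\mathbb E\operatorname{tr}\exp\Big(\sum g_kB_k-\tfrac12\sum B_k^2\Big)\le r. \tag{7}$$

### B.2 Pieces of small rank have small spread

**Lemma B.1.** *If $f_i\succeq0$, $\sum f_i\preceq I$ and $\operatorname{rank}f_i\le r$, then*
$$\operatorname{sp}\Big(\sum f_i\Big)\lesssim\sum\mathcal I(f_i)+n\sqrt{\epsilon\log2r}.$$

*Proof.* Fix $f=f_i$. Put $\tau=\operatorname{tr}f$, $d=m+1$ and $w=b^2\mathcal I(f)+\sum_k\int(\|E_kX\|^2+\|E_k^\top X\|^2)$. By (4),

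$$y_kZ-bZ\hat A_k=-\tfrac12\partial_kZ+bM[A_k,X]p+E_kX .$$

After summing over $k$ and integrating, the first term on the right is orthogonal to the second by (3), and to the third because $\sum\partial_kE_k=0$. Let $\lambda(y)$ be the least eigenvalue of $\sum(y_k-b\hat A_k)^2$ on $\operatorname{range}(p)$. It follows that $\int\rho\lambda\le d/4+2w/\tau$.

Applying (7) with $B_k=2b\hat A_k$ gives $\int e^{-2\lambda}\le r(\pi/2)^{d/2}$. By Gibbs' inequality, the differential entropy of $\rho$ satisfies

$$h(\rho)\le2\int\rho\lambda+\log\int e^{-2\lambda}\le\frac d2\log\frac{\pi e}2+\log r+\frac{4w}\tau .$$

The Gaussian log-Sobolev inequality gives the lower bound

$$h(\rho)\ge\frac d2\log\frac{\pi e}2+\frac12\Big(d-\int|\nabla\sqrt\rho|^2\Big).$$

Since $\partial_k\|Z\|=\langle Z,\partial_kZ\rangle/\|Z\|$ almost everywhere, we conclude that

$$\int\sum_k\min_{c\in\mathbb R}\|\partial_kZ-cZ\|^2=\tau\Big(d-\int|\nabla\sqrt\rho|^2\Big)\le2\tau\log r+8w .$$

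By (4), $bA_kZ=y_kZ+\frac12\partial_kZ-E_k^\top X$. So there are scalars $x_k(y)$ with $b^2\int\sum_k\|(A_k-x_k)Z\|^2\lesssim\tau\log r+w$.

Decompose $f=\int Z^\top Z$ using the columns of $Z^\top$, and note that $\|(A_k-x_k)Z^\top\|\le\|(A_k-x_k)Z\|+\|[A_k,Z]\|$. Summing over $i$ with (4) and (6) bounds the spread by a constant times $nb^{-2}\log r+\sum\mathcal I(f_i)+b^2\epsilon n$. Take $b^2=\sqrt{\log(2r)/\epsilon}$. □

**Proof of Theorem 3.1(i).** Apply Lemma B.1 to the single piece $I$, and then Lemma A.1 with $\eta=\delta$. □

### B.3 Pieces of large rank can be split

Call the family *flat* if $A_0=0$ and $\operatorname{tr}(\frac1{16}I-\Sigma)_+\le\epsilon n$. A *mixture* of projections is an integral $\int p\,d\mu(p)$ against a positive measure, and its *mass* is its trace.

**Lemma B.2.** *Let the family be flat and $b\ge1$. Suppose $f_i\succeq0$, $\sum f_i\preceq I$, $\sum\mathcal I(f_i)\le\zeta n$, and $\operatorname{rank}f_i\le r_i$ with $r_i\ge r_\ast$. Then each $f_i$ is a mixture $\int p\,d\mu_i$, with*
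$$\sum_i\int\mathcal E(p)\,d\mu_i\lesssim n\sqrt{\zeta+b^2\epsilon}.$$
*The mass of the projections of rank at least $\kappa r_i$ in $\mu_i$, summed over $i$, is at most*
$$Cn\big(b^{-2}+\zeta+b^2\epsilon+\kappa^{-1}(e^{-cb^2}+v^2/r_\ast)\big).$$

*Proof.* Use the slices of the matrices $Z_i(y)^\top Z_i(y)$. The energy bound follows from (F2), (F3), (6) and Cauchy–Schwarz.

For the ranks, fix $i$ and write $\hat A(y)=\sum y_k\hat A_k$. By (4),

$$Z\hat A(y)-b\Sigma Z=-\tfrac12\sum_k\partial_kM\,X\hat A_k-b\sum_kA_k(A_kZ-Z\hat A_k)+\sum_kE_k^\top X\hat A_k .$$

By (3), (6) and (4) respectively, the squared $L^2$ norms of the three terms, summed over $i$, are $O(n)$, $O(b^2(\zeta+b^2\epsilon)n)$ and $O(b^4\epsilon n)$.

Let $\Lambda=\mathbf 1[\Sigma\ge1/32]$ and $\Pi=\mathbf 1[\hat A(y)\le b/64]$. Comparing entries in eigenbases gives $\|\Lambda Z\Pi\|\le(64/b)\|Z\hat A(y)-b\Sigma Z\|$. Flatness gives $\sum_i\int\|(I-\Lambda)Z_i\|^2\le\operatorname{tr}(I-\Lambda)\le32\epsilon n$. Therefore

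$$\sum_i\int\|Z_i\Pi_i\|^2\lesssim n(b^{-2}+\zeta+b^2\epsilon). \tag{8}$$

Let $N(y)$ count the eigenvalues of $\hat A(y)$ above $b/64$. Then $N\lesssim b^{-2}\phi^2$, where $\phi(y)=\|(\hat A(y)-b/128)_+\|$ is $v$-Lipschitz by (S). Under $\gamma=\mathcal N(0,I/4)$, inequality (7) and a Chernoff bound give $\int\phi^2d\gamma\lesssim r_ie^{-cb^2}$. The Gaussian transport and log-Sobolev inequalities, followed by (5), give

$$W_2^2(\rho,\gamma)\le\int\big|\tfrac12\nabla\sqrt\rho+y\sqrt\rho\big|^2\le b^2 .$$

Consequently

$$\int\rho N\lesssim r_ie^{-cb^2}+v^2. \tag{9}$$

The matrix $Z-Z\Pi$ has rank at most $N$. By the Eckart–Young theorem, the slices of $Z^\top Z$ satisfy $\int(\operatorname{rank}P_\theta-N)_+\,d\theta\le\|Z\Pi\|^2$. Distinguishing whether $N\le\kappa r_i/2$, the slices of rank at least $\kappa r_i$ have mass at most $2\|Z\Pi\|^2+2\|Z\|^2N/(\kappa r_i)$. Integrate, and use (8) and (9). □

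## C RESTORING INVARIANCE WITH CONTROLLED RANK

### C.1 Approximate intertwiners are confined

The next lemma says that all approximate intertwiners with a given $r$-dimensional family are controlled by one positive matrix whose trace is proportional to $r$.

**Lemma C.1.** *There is $\Theta\succeq0$ with $\operatorname{tr}\Theta\lesssim\delta n$ and the following property. For any symmetric $r\times r$ matrices $\hat A_1,\dots,\hat A_m$, there is $H\succeq0$ with $\operatorname{tr}H\lesssim v^2\ell r$ such that, for all $X\in\mathbb R^{n\times r}$,*
$$\langle X,\Sigma X\rangle\le4\sum_{k\ge1}\|A_kX-X\hat A_k\|^2+\langle X,(\Theta+H)X\rangle .$$

*Proof.* All sums are over $k,l\ge1$. Fix $j\ge1$ and put $\sigma=\sigma_j$ and $Y=\chi_jX$. On the range of $\chi_j$, the spectrum of $\Sigma$ lies in $[\sigma^2/16,\sigma^2]$. Set

$$\hat\Sigma=\sum\hat A_k^2,\qquad\Pi=\mathbf 1[\hat\Sigma\le16\sigma^2],\qquad N_k=\Pi\hat A_k\Pi,\qquad T=\sum A_kYN_k .$$

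Then $\sum\|A_kY\Pi^\perp\|^2\le\sigma^2\|Y\Pi^\perp\|^2\le\frac1{16}\|Y\hat\Sigma^{1/2}\|^2$. Since $\hat A_k-N_k=\Pi^\perp\hat A_k+\Pi\hat A_k\Pi^\perp$, two applications of Cauchy–Schwarz give

$$\Big|\sum\langle Y,A_kY(\hat A_k-N_k)\rangle\Big|\le\tfrac12\|Y\hat\Sigma^{1/2}\|^2.$$

Expanding the square therefore yields

$$\sum\|A_kY-Y\hat A_k\|^2\ge\langle Y,\Sigma Y\rangle-2\langle Y,T\rangle. \tag{10}$$

To bound $T$, exchange $A_k$ and $A_l$ in its squared norm:

$$\|T\|^2=\sum_{k,l}\langle A_lYN_k,A_kYN_l\rangle+\sum_{k,l}\langle YN_kN_l,[A_k,A_l]Y\rangle .$$

As $\sum N_k^2\preceq16\sigma^2I$, the second sum is at most $16\sigma^2\|Y\|\langle Y,DY\rangle^{1/2}$. For the first, define $z_{iabc}=\sum_k(A_kY)_{ia}(N_k)_{bc}$. That sum equals

$$\sum z_{iabc}z_{ibac}\le\sum z_{iabc}^2=\langle Y,H_jY\rangle,\qquad H_j=\sum_{k,l}\langle N_k,N_l\rangle A_kA_l\succeq0 .$$

By (S), the Gram matrix $(\langle A_k,A_l\rangle)$ is at most $v^2I$. Hence $\operatorname{tr}H_j\le v^2\sum\|N_k\|^2\le16\sigma^2v^2r$.

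Young's inequality, used twice, gives $2\langle Y,T\rangle\le\frac{\sigma^2}{32}\|Y\|^2+C\sigma^{-2}\langle Y,(H_j+D)Y\rangle$. The first term is at most $\frac12\langle Y,\Sigma Y\rangle$. So (10) implies

$$\langle Y,\Sigma Y\rangle\le2\sum\|A_kY-Y\hat A_k\|^2+C\sigma^{-2}\langle Y,(H_j+D)Y\rangle .$$

Sum over $j\ge1$, using $A_kY-Y\hat A_k=\chi_j(A_kX-X\hat A_k)+[A_k,\chi_j]X$. The term $j=0$ contributes at most $\delta\|X\|^2$ to $\langle X,\Sigma X\rangle$. The inequality follows with

$$H=C\sum_{j\ge1}\sigma_j^{-2}\chi_jH_j\chi_j,\qquad\Theta=\delta I+4\sum_{j,k}[A_k,\chi_j]^\top[A_k,\chi_j]+\frac C\delta\sum_j\chi_jD\chi_j .$$

The trace bounds follow from (2), $\operatorname{tr}D\le\delta^2n$, and the bound on $\operatorname{tr}H_j$. □

### C.2 Heat flow

Let $\mathcal L(X)=\sum_{k\ge0}[A_k,[A_k,X]]$ and $\Phi_s=e^{-s\mathcal L}$. This Lindblad semigroup is self-adjoint, unital and trace preserving. It has a real Kraus representation $\Phi_s(X)=\sum_aC_aXC_a^\top$, for which

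$$\sum_a\mathcal E(C_a)=2\sum_k\langle A_k,A_k-\Phi_sA_k\rangle\le2s\sum_k\mathcal E(A_k)\le2s\epsilon n. \tag{11}$$

**Lemma C.2.** *Let $\int p\,d\mu\preceq I$ be a mixture of projections. There are a time $s$ and matrices $0\preceq g_p\preceq\Phi_s(p)$, with $\operatorname{rank}g_p\le\kappa^{-1}\operatorname{rank}p$, such that*
$$\int\mathcal I(g_p)\,d\mu\lesssim\ell\delta n,\qquad\int\operatorname{tr}\big(\Sigma(\Phi_s(p)-g_p)\big)\,d\mu\lesssim\int\mathcal E'(p)\,d\mu+\ell\delta n .$$

*Proof.* Let $\lambda(x)=\log_+(x/\kappa)$ and $F(x)=\int_0^x\lambda$. On $[0,1]$ we have $0\le F(x)\le6\ell x$. For $h=\Phi_s(p)$ with eigenvalues $h_a\in[0,1]$,

$$-\frac d{ds}\operatorname{tr}F(h)=\sum_{a,b}\omega_{ab}(h_a-h_b)(\lambda(h_a)-\lambda(h_b))=:\mathcal D(h).$$

Hence some $s\le1/\delta$ satisfies $\int\mathcal D(\Phi_sp)\,d\mu\le6\ell\delta n$. Fix this $s$.

Define $g(x)=(\sqrt x-\sqrt\kappa)_+^2$ and $w(x)=\min\{1,(\kappa/x)^{1/4}\}$. For $0\le y\le x\le1$,

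$$\max\big\{(\sqrt{g(x)}-\sqrt{g(y)})^2,\ x(w(x)-w(y))^2\big\}\le(x-y)(\lambda(x)-\lambda(y)).$$

Indeed, the left side vanishes for $x\le\kappa$, and otherwise we may raise $y$ to $\max(y,\kappa)$. With $u=y/x$, both terms are then at most $x(1-u)^2\le x(1-u)\log(1/u)$.

Put $g_p=g(h)$ and $W=w(h)$. The rank bound holds because $\operatorname{tr}h=\operatorname{rank}p$. The scalar inequality gives

$$\mathcal I(g_p)\le\mathcal D(h),\qquad\sum_k\|[A_k,W]\sqrt h\|^2\le\mathcal D(h),$$

which proves the first estimate. Also $h-g_p\preceq2W^2h$, $W^2h\preceq h$ and $W^2h\preceq\sqrt\kappa\,I$.

Apply Lemma C.1 on $\operatorname{range}(p)$, with $\hat A_k=pA_kp$, to each $X_a=WC_ap$. We have $\sum_aX_aX_a^\top=W^2h$ and

$$A_kX_a-X_a\hat A_k=[A_k,W]C_ap+W[A_k,C_a]p+WC_a[A_k,p]p .$$

The matrix $H$ does not depend on $a$. Summing over $a$ gives

$$\operatorname{tr}(\Sigma W^2h)\lesssim\mathcal D(h)+\sum_{a,k}\|[A_k,C_a]p\|^2+\mathcal E'(p)+\operatorname{tr}(\Theta h)+\sqrt\kappa\,v^2\ell\operatorname{tr}p .$$

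Integrate against $\mu$. By (11), the bound $\int h\,d\mu\preceq I$, and the definition of $\kappa$, the second, fourth and fifth terms each contribute $O(\delta n)$. □

## D PROOF OF THE DIMENSION-FREE BOUND

### D.1 Ordered orthogonalization

**Lemma D.1.** *For projections $q_1,\dots,q_N$, let $R_i=(I+\sum_{j\le i}q_j)^{-1}$ and $f_i=R_{i-1}-R_i$. Then $f_i\succeq0$, $\operatorname{rank}f_i\le\operatorname{rank}q_i$, and $\sum\mathcal I(f_i)\le9\sum\mathcal E(q_i)$.*

*Proof.* Write $q_i=Q_iQ_i^*$ with $Q_i$ an isometry, and let $Q=[Q_1\cdots Q_N]$. Take the Cholesky factorization $I+Q^*Q=TT^*$, and put $B=QT^{-*}=[B_1\cdots B_N]$. Both $B$ and $T^{-1}$ are contractions. Triangularity and the Woodbury identity give $\sum_{j\le i}B_jB_j^*=I-R_i$. Hence $f_i=B_iB_i^*$, which proves the first two claims.

Fix $A=A_k$ and deform $Q_i(s)=e^{isA}e^{-isq_iAq_i}Q_i$. This conjugates every $q_i$, and hence every $f_i$, by $e^{isA}$. At $s=0$ we have $\|\dot Q\|^2=\frac12\sum\|[A,q_i]\|^2$. The matrix $S=T^{-1}\dot T$ is triangular with real diagonal, and

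$$S+S^*=T^{-1}\dot Q^*B+B^*\dot QT^{-*}.$$

So $\|S\|\le\|S+S^*\|\le2\|\dot Q\|$, and $\dot B=\dot QT^{-*}-BS^*$ has norm at most $3\|\dot Q\|$. The Araki–Yamagami inequality gives $\sum_i\|[A,\sqrt{f_i}]\|^2\le2\|\dot B\|^2$. Sum over $k$. □

### D.2 A coarse bound for flat families

**Proposition D.2.** *A flat family satisfies $\operatorname{sp}(I)\lesssim n(\ell^2\epsilon)^{1/40}$.*

*Proof.* Let $\beta=(\ell^2\epsilon)^{1/20}$, so that $\ell\delta=\beta^{10}$. We may assume $\beta<1$.

*Selection.* Start with $R_0=I$. At step $i$, choose a projection $q_i$ of least rank $r_i$ among those satisfying

$$\operatorname{tr}(R_{i-1}q)>\beta\operatorname{tr}q+\beta^{-4}\mathcal E(q). \tag{12}$$

Define $R_i$ and $f_i$ as in Lemma D.1, and stop when no projection satisfies (12). By the Woodbury identity and (12),

$$\operatorname{tr}f_i\ge\tfrac12\|R_{i-1}q_i\|^2\ge\tfrac12\beta^2r_i .$$

The process therefore stops at some step $N$, and $\sum r_i\le2n/\beta^2$. Since $\mathcal E(q_i)\le\beta^4r_i$, Lemma D.1 gives $\sum\mathcal I(f_i)\le18\beta^2n$. Since $q=I$ fails (12) at the end, $\operatorname{tr}R_N\le\beta n$.

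Call $i$ *large* if $r_i\ge r_\ast:=v^2/(\kappa\beta)$, and let $F$ be the sum of the $f_i$ over large $i$. We show that $\operatorname{tr}F\lesssim n\sqrt\beta$. In the next two steps, all sums run over large indices.

*Splitting and smoothing.* Apply Lemma B.2 with $b^2=C\ell/\beta$, where $C$ is large enough that $e^{-cb^2}\le\kappa\beta$. Then $b^2\epsilon\lesssim\beta^{19}$. After discarding mass $O(\beta n)$, each $f_i$ is a mixture of projections of rank less than $\kappa r_i$. Their total energy is $O(\beta n)$.

Apply Lemma C.2 to all the retained projections together, and let $g_i$ be the integral of the $g_p$ that come from $f_i$. Then $0\preceq g_i\preceq\Phi_s(f_i)$. Flatness implies $\operatorname{tr}B\le16\operatorname{tr}(\Sigma B)+16\epsilon n$ whenever $0\preceq B\preceq I$. Hence

$$\sum_i\operatorname{tr}(\Phi_s(f_i)-g_i)\lesssim\beta n. \tag{13}$$

Slicing each $g_p$ writes $g_i$ as a mixture of projections of rank less than $r_i$. By (F3), their total energy is $O(n\sqrt{\ell\delta})=O(\beta^5n)$.

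*Minimality.* None of these projections satisfies (12) at step $i$. Integrating the reverse inequality gives $\sum_i\operatorname{tr}(R_{i-1}g_i)\lesssim\beta n$. With (13),

$$\sum_i\langle R_{i-1},\Phi_sf_i\rangle\lesssim\beta n .$$

On the other hand, $R_{i-1}\succeq\sum_{j\ge i}f_j$, and the numbers $\langle f_j,\Phi_sf_i\rangle$ are nonnegative and symmetric in $i,j$. Thus

$$\sum_i\langle R_{i-1},\Phi_sf_i\rangle\ge\tfrac12\langle F,\Phi_sF\rangle=\tfrac12\|\Phi_{s/2}F\|^2\ge\frac{(\operatorname{tr}F)^2}{2n}.$$

This proves $\operatorname{tr}F\lesssim n\sqrt\beta$.

*Conclusion.* The remaining $f_i$ have rank less than $r_\ast$, and $\log2r_\ast\lesssim\ell$. By Lemma B.1, their sum has spread $O(\beta^2n)$. Finally, $\operatorname{sp}(F+R_N)\le\operatorname{tr}(F+R_N)\lesssim n\sqrt\beta$. □

### D.3 Proof of Theorem 3.1(ii)

Return to a general family satisfying (S), and let $W=\operatorname{sp}'(I)$. We show that $W\le W/2+C\ell^5\delta n$.

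**Smoothing an optimal decomposition.** Write $I=\sum c_ip_i$ with rank-one projections $p_i$ attaining $W$, so that $\sum c_i\mathcal E'(p_i)=2W$. Let $g_i$ be given by Lemma C.2, and set $S=\sum c_ig_i\preceq I$. By the Leibniz rule and Cauchy–Schwarz, $\mathcal E(S)\le4\sum c_i\mathcal I(g_i)\lesssim\ell\delta n$. Define

$$R=(I-S)^2,\qquad f_i=c_i(2I-S)^{1/2}g_i(2I-S)^{1/2}.$$

Then $\sum f_i=I-R$ and $\operatorname{rank}f_i\le1/\kappa$. By (F1), (F2) and (F4), $\sum\mathcal I(f_i)\lesssim\ell\delta n$. Lemmas B.1 and C.2, with $R\preceq I-S$, now give

$$\operatorname{sp}(I-R)\lesssim\ell\delta n,\qquad\mathcal I(R)\lesssim\ell\delta n,\qquad\operatorname{tr}(\Sigma R)\le C_0(W+\ell\delta n). \tag{14}$$

Let $R^{(j)}=\chi_jR\chi_j$. By (2), (F2) and (F4), $\sum_j\mathcal I(R^{(j)})\lesssim\ell\delta n$. Also $\operatorname{sp}'(R^{(0)})\le\operatorname{tr}(\Sigma R^{(0)})\le\delta n$. Since $I=\sum_j\chi_j(I-R)\chi_j+\sum_jR^{(j)}$, (F4) yields

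$$W\le C\ell\delta n+\sum_{j\ge1}\operatorname{sp}'(R^{(j)}). \tag{15}$$

**Compressing to a slice.** Let $P$ be a slice of $R^{(j)}$ of rank $d$, with $j\ge1$ and $\sigma=\sigma_j$. Consider the family $\tilde A_k=PA_kP/\sigma$, $k\ge1$, on $\operatorname{range}(P)$. Its squares sum to at most $I$, and it satisfies the last condition of (S) with $v_1=v\epsilon^{-1/4}$.

Put $B_k=P^\perp A_kP$, so that $\sum\|B_k\|^2=\mathcal E'(P)/2$. Since $P\Sigma P\succeq\sigma^2P/16$,

$$\operatorname{tr}\Big(\tfrac1{16}P-\sum\tilde A_k^2\Big)_+\le\sigma^{-2}\mathcal E'(P).$$

Next, $\sigma^2[\tilde A_k,\tilde A_l]=P[A_k,A_l]P-B_k^\top B_l+B_l^\top B_k$. Because $\sum B_kB_k^\top\preceq P^\perp\Sigma P^\perp$,

$$\sum_{k,l}\|B_k^\top B_l\|^2\le\sum_l\|\sqrt\Sigma\,B_l\|^2\le2\sigma^2\mathcal E'(P)+\sum_l\|N_lP\|^2,$$

where $N_l=\sqrt\Sigma\,\mathbf 1[\sqrt\Sigma>2\sigma]\,A_l\,\mathbf 1[\sqrt\Sigma\le\sigma]$. Comparing entries in an eigenbasis of $\Sigma$ gives $\sum\|N_l\|^2\le4\mathcal E(\sqrt\Sigma)\le8\epsilon n$.

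Set $D_j=D+\sum N_l^\top N_l$, which does not depend on $P$ and has trace at most $9\epsilon n$. We have shown that the compressed family satisfies (S) and is flat, with any parameter $\epsilon_1\le1$ such that

$$\epsilon_1d\ge e(P):=C\big(\sigma^{-2}\mathcal E'(P)+\sigma^{-4}\operatorname{tr}(D_jP)\big).$$

**Applying the coarse bound.** Let $\alpha=1/(34C_0)$ and $\epsilon_1=c_1/\ell^2$. Then $\log(ev_1/\epsilon_1)\le3\ell+\log(1/c_1)$. For a small absolute constant $c_1$, Proposition D.2 bounds the spread of the compressed family by $\alpha d$ when $e(P)\le\epsilon_1d$. Otherwise that spread is at most $d<e(P)/\epsilon_1$. Undoing the scaling and adding $\sum\|B_k\|^2$, we obtain in both cases

$$\operatorname{sp}'(P)\le16\alpha\operatorname{tr}(\Sigma P)+C\ell^2\big(\mathcal E'(P)+\sigma_j^{-2}\operatorname{tr}(D_jP)\big).$$

Integrate over slices and sum over $j$. Using (F3), $\sum_j\operatorname{tr}(\Sigma R^{(j)})=\operatorname{tr}(\Sigma R)$ and $\sum_j\sigma_j^{-2}\lesssim1/\delta$,

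$$\sum_{j\ge1}\operatorname{sp}'(R^{(j)})\le16\alpha\operatorname{tr}(\Sigma R)+C\ell^2\Big(\sqrt{\operatorname{tr}(\Sigma R)\,\ell\delta n}+\delta n\Big)\le17\alpha\operatorname{tr}(\Sigma R)+C\ell^5\delta n .$$

With (14) and (15), this gives $W\le W/2+C\ell^5\delta n$.

**Conclusion.** Hence $\operatorname{tr}(\Sigma R)\lesssim\ell^5\delta n$. By (14) and (F5), the full spread, including $A_0$, satisfies

$$\operatorname{sp}(I)\le\operatorname{sp}(I-R)+\operatorname{tr}(\Sigma R)+\mathcal I(R)\lesssim\ell^5\delta n .$$

Lemma A.1 with $\eta=\delta$ gives $\operatorname{off}(J)\lesssim\ell^6\sqrt\epsilon$. □

## E PROOFS FOR BAYES DENOISERS

Rescale so that $t=1$, and write $Y=Y_1$ and $J=J_1$. Let $s$ be the score of $Y$. Tweedie's identities read

$$s(Y)=-\mathbb E[G\mid Y],\qquad J=I+Ds(Y)=\mathbb E[GG^\top\mid Y]-s(Y)s(Y)^\top .$$

In particular, $J\succeq0$, $\mathbb EJ\preceq I$ and $\mathbb E\,ss^\top\preceq I$.

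### E.1 Proof of Theorem 3.2

We have $J^2\preceq(\operatorname{tr}J)J$. For a unit vector $u$, Cauchy–Schwarz and Jensen's inequality give $\mathbb E\,u^\top J^2u\le(3\,\mathbb E|G|^4)^{1/2}\le3n$. If $J\preceq LI$, then also $\mathbb EJ^2\preceq LI$. Both bounds survive averaging over noise levels. Part (i) follows from Theorem 3.1(i), applied to $J/\sqrt{3n}$ or $J/\sqrt L$.

For (ii), let $B$ be symmetric. Then $\operatorname{tr}(BJ)=\mathbb E[G^\top BG\mid Y]-s^\top Bs$. The first term has variance at most $2\|B\|^2$. Since $\|Ds\|_{\rm op}\le L$, the Poincaré inequality gives

$$\operatorname{Var}(s^\top Bs)\le4KL^2\,\mathbb E|Bs|^2\le4KL^2\|B\|^2 .$$

Apply Theorem 3.1(ii) to $J/\sqrt L$, with $v=4\sqrt{LK}$ and with $\epsilon/L^2$ in place of $\epsilon$. □

### E.2 Proof of Theorem 4.1

The first inequality follows from (1). Rotate so that the optimal frame is the standard one, center $Y$, and put $\omega=\operatorname{off}(J)$. Let $P$ be the law of $Y$, with marginals $P_i$, and let $Q=\bigotimes P_i$.

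**Decoupling the dynamics.** Run $dZ=s(Z)\,d\tau+\sqrt2\,dB$ from $Z_0\sim P$. The Malliavin derivative of $Z_\tau$ at time $u$ is $\sqrt2M_{u,\tau}$, where $\partial_\tau M_{u,\tau}=Ds(Z_\tau)M_{u,\tau}$ and $M_{u,u}=I$. Compare this with the flow generated by the diagonal part of $Ds$. Duhamel's formula gives

$$\|\operatorname{offdiag}M_{u,\tau}\|\le e^{L\tau}\int_0^\tau\|\operatorname{offdiag}Ds(Z_r)\|\,dr .$$

Let $\hat Z_i=\mathbb E[Z_{\tau,i}\mid Z_0,B_i]$, conditioning on the whole path $B_i$. The Gaussian Poincaré inequality in the other Brownian coordinates, together with stationarity, gives

$$\mathbb E|Z_\tau-\hat Z|^2\le2\tau^3e^{2L\tau}\omega n .$$

Given $Z_0=z$, the coordinates of $\hat Z$ are independent. Write $\mu_{z,i}$ for the conditional law of $Z_{\tau,i}$. The triangle inequality and convexity of $W_2^2$ yield

$$W_2^2(P,Q)\lesssim\tau^3e^{2L\tau}\omega n+\sum_i\mathbb E\,W_2^2(\mu_{Z_0,i},P_i).$$

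**Forgetting the initial point.** Let $F_z$ and $F$ be the distribution functions of $\mu_{z,i}$ and $P_i$. The quantile coupling and the inequality $(x-y)^2\le2\big|x|x|-y|y|\big|$ give

$$W_2^2(\mu_{z,i},P_i)\le4\int|x|\,|F_z(x)-F(x)|\,dx.$$

The Poincaré inequality implies both $\mathbb E|F_{Z_0}-F|\le e^{-\tau/K}\sqrt{F(1-F)}$ and $F(x)(1-F(x))\lesssim e^{-c|x|/\sqrt K}$. Each term of the sum is therefore $O(Ke^{-\tau/K})$.

For $0<\omega\le1$, take $\tau=\log(1/\omega)/(4L)$ to get

$$W_2^2(P,Q)\lesssim Kn\,\omega^{1/(4LK)} .$$

For $\omega=0$, let $\tau\to\infty$. For $\omega>1$, the bound follows from $\operatorname{Cov}Y\preceq KI$.

**Passing to entropy.** Convexity of KL gives $\mathrm{TC}(\sqrt{1+h})\le W_2^2(P,Q)/(2h)$. The identity map is a coordinatewise denoiser, so $\mathcal R_V(r)\le nr^2$. By (1), $\mathrm{TC}(1)\le\mathrm{TC}(\sqrt{1+h})+nh/2$. Optimizing over $h$,

$$\mathrm{TC}(1)\le\sqrt n\,W_2(P,Q)\lesssim n\sqrt K\,\omega^{1/(8LK)} .$$

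Theorem 3.2(ii) gives $\omega\lesssim(LK)^{1/10}\epsilon^{2/5}$, which proves the general bound.

Finally, suppose $Df_1^\star\preceq(1-1/K)I$. Then $P$, its marginals and its conditionals are all $1/K$-strongly log-concave. The score of $P_i$ is $\mathbb E[s_i\mid Y_i]$. The log-Sobolev inequality for $Q$ and the conditional Poincaré inequalities give

$$\mathrm{TC}(1)\le\frac K2\sum_i\mathbb E\operatorname{Var}(s_i\mid Y_i)\le\frac{K^2}2\,n\omega .$$

Apply Theorem 3.2(ii) with $L=1$. □

## F PROOFS OF THE LOWER BOUNDS

### F.1 Proof of Proposition 5.1

**(a)** Take the density $\varphi(x_1)\varphi(x_2)\big(1+a\sin x_1+a\sin(x_1+x_2)\big)$ with $a\to0$. Gaussian convolution gives, uniformly in $y$,

$$Df_1^\star(y)=\tfrac12I-a\Big(c_1\sin\tfrac{y_1}2\;e_1e_1^\top+c_2\sin\tfrac{y_1+y_2}2\;(e_1+e_2)(e_1+e_2)^\top\Big)+O(a^2),$$

with $c_1,c_2>0$. The two coefficient functions are linearly independent, and the two matrices do not commute. Hence $\operatorname{off}(J_1)\gtrsim a^2$ and $0<\operatorname{com}(J_1)\lesssim a^4$. The Holley–Stroock lemma bounds $K$.

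**(c)** Let $d=2^m$ with $m\ge2$. Let $\mathsf P$ be uniform on $\{\pm\mathsf X_i,\pm\mathsf Z_i\}_{i\le m}$, where $\mathsf X_i,\mathsf Z_i$ are the real Pauli matrices acting on the $i$th factor of $(\mathbb R^2)^{\otimes m}$. Two samples anticommute with probability $1/(2m)$ and otherwise commute. So $\operatorname{com}(\mathsf P)=2/m$.

Anticommutation implies $(u^\top\mathsf X_iu)^2+(u^\top\mathsf Z_iu)^2\le|u|^4$ for every $u$, so $\operatorname{off}(\mathsf P)\ge1/2$. The matrix $J=\mathsf P/\sqrt d$ has $v=1$, $\operatorname{com}(J)=2/(md^2)$ and $\operatorname{off}(J)\ge1/(2d)$, as required.

**(b)** We embed $\mathsf P$ in a Bayes Jacobian in dimension $n=d+1$. Choose a smooth symmetric matrix path $\frac12I\preceq S(u)\preceq\frac32I$, constant outside a compact interval. We can arrange that, for $U\sim\mathcal N(0,1)$, the law of $S(U)$ is arbitrarily close in total variation to that of $I+\frac12\mathsf P$. Let $(X_0,X')$ have density proportional to

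$$\varphi(x_0/R)\;\varphi_{S(x_0/R)}(x')\;\mathbf 1[|x'|\le R^{1/4}],$$

where $\varphi_S$ is the $\mathcal N(0,S)$ density.

On the convex support, the negative log-density has Hessian at least $-\frac12I$ once $R$ is large. Every posterior is then $\frac12$-strongly log-concave, so $Df_1^\star\preceq2I$ by the Brascamp–Lieb inequality.

Let $R\to\infty$, with $y_0/R\to u$ and $y'$ convergent. By dominated convergence, the posterior of $(X_0-y_0,X')$ converges, with its second moments, to a Gaussian law with covariance $1\oplus S(u)(I+S(u))^{-1}$. The pair $(Y_0/R,Y')$ converges in law, with first component $U$. Thus the law of $J_1$ can be made arbitrarily close to that of

$$1\oplus\big(\tfrac7{15}I+\tfrac2{15}\mathsf P\big).$$

For this limit, $\operatorname{com}\lesssim1/m$. Subtracting the mean cannot increase $\operatorname{off}$, and the inequality in (c), applied to the last $d$ coordinates of each basis vector, gives $\operatorname{off}\ge(2/15)^2d/(2n)$. Both functionals are continuous under weak convergence of uniformly bounded matrices. □

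### F.2 Proof of Proposition 5.2

Uniform convergence of the Jacobians bounds $L$ and gives $\operatorname{com}(J_t)\to0$. The density of $Y_t$ is between $1-a$ and $1+a$ times a Gaussian density, so the Holley–Stroock lemma bounds $K$.

Let $w_1=m(1,1)$ and $w_2=m(1,-1)$. The characteristic function $\phi_m$ of $X_m$ is $e^{-|\xi|^2/2}$ plus four translates of that function, centered at $\pm w_1,\pm w_2$, with coefficients of modulus $a/4$.

Suppose the total correlation tends to zero along a sequence of frames, with $m\to\infty$. By Pinsker's inequality,

$$\phi_m(\xi+\xi')-\phi_m(\xi)\phi_m(\xi')\to0 \tag{16}$$

uniformly over $\xi$ on the first axis and $\xi'$ on the second.

Decompose $w_1$ along the two axes. By (16), $|\phi_m|\ge a/5$ at both components for large $m$. Each component is therefore within bounded distance of $\{0,\pm w_1,\pm w_2\}$. Since they sum to $w_1$, one of them is a point $\xi_1=w_1+O(1)$.

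In the same way, there is a point $\xi_2=w_2+O(1)$ on an axis, necessarily the other one, with $|\phi_m(\xi_2)|\ge a/5$. But $\xi_1+\xi_2=w_1+w_2+O(1)$ is far from all five centers, so $\phi_m(\xi_1+\xi_2)\to0$. This contradicts (16). □
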